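# What the Laplacian Spectrum Reveals about Multi-Agent Systems with Bernoulli Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without packet loss, the stability of a network of identical linear agents depends on the graph only through its Laplacian eigenvalues. We ask how much of this survives when the links of a connected undirected graph fail independently with uniform probability. If the coupling matrix has rank one, every mode may use its own Lyapunov matrix. Under symmetric loss, the spectrum then fixes the mean-square stability margin up to a factor equal to the number of edges, which is sharp up to a constant. For rank two, both statements fail. At small loss probabilities, separate Lyapunov matrices certify unstable networks on every non-complete graph, and the margins on two cospectral graphs with 18 vertices can differ by an arbitrary factor. Shared multipliers restore sufficiency for all ranks. We also determine exactly the graphs on which a weighted version of the resulting linear matrix inequalities is a lossless test for $H_2$-performance.

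## I. Introduction

Large networks of identical linear agents can be analysed because they decompose. Diagonalizing the graph Laplacian leaves one agent-sized system per eigenvalue, and nothing else about the graph matters [2], [3]. This remains true under packet loss if all links fail at the same instants [4].

Links that fail independently couple the modes. Exact conditions are then available from the mean-square small-gain theorem [5], [6], but they involve the whole graph. For first-order consensus they have been evaluated on graphs with translation symmetry [7]–[10]. For general agents, scalable conditions rely on a Lyapunov matrix of the form $I\otimes Q$ and are only sufficient [1], [11].

In particular, Hespe, Saadabadi, Datar, Werner and Tang [1] obtain one linear matrix inequality (LMI) per Laplacian eigenvalue, allowing any correlation between the two directions of a link. They leave open whether each LMI may have its own variable $Q$, and whether a lossless reduction could result.

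Behind both problems lies a question that does not seem to have been considered: *how much does the Laplacian spectrum determine about a network with independent packet loss?* The answer limits every eigenvalue-based method, whatever Lyapunov function it uses.

### A. Contributions

The answer depends on the rank of the coupling matrix.

- **Cospectral graphs (Theorem 9).** For rank one and symmetric loss, their stability margins differ by at most the number of edges. First-order consensus attains this bound up to a constant. For rank two, no bound exists even for one fixed pair of graphs. Hence no test based on the spectrum alone is lossless on all graphs.
- **Separate Lyapunov matrices (Theorem 7).** The LMIs of [1] with one variable per mode are sufficient if the coupling has rank one or the graph is complete. On every other connected graph they fail for some second-order agent, once the loss probability is small enough. This settles the first problem of [1].
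- **Decomposed LMIs (Theorems 3 and 4).** We give sufficient and necessary conditions with mode-dependent variables for all agents. Their size is linear in the number of distinct eigenvalues. We characterize the graphs on which the weighted form of these LMIs is lossless. They include all edge-transitive graphs and, if opposite directions fail independently, all vertex-transitive graphs.

### B. Outline

Section II defines the model and the stability margin, and Section III computes weighted expectations of the Laplacian. Section IV develops the decomposed conditions, while Section V treats cospectral graphs. Examples and conclusions follow in Sections VI and VII.

## II. Problem Statement

### A. Notation and Definitions

The graph $\mathcal G$ is simple, undirected and connected, with $N\ge2$ vertices, degrees $d_i$ and a set $\mathcal E$ of undirected edges. With the unit vectors $\delta_i$, we associate to $e=\{i,j\}$ the vectors $b_e=\delta_i-\delta_j$ and $a_e=\delta_i+\delta_j$. The Laplacian is $L=\sum_e b_eb_e^T$.

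An eigenvalue $\lambda$ of $L$ has multiplicity $m_\lambda$ and orthogonal eigenprojection $\Pi_\lambda$. The smallest positive and the largest eigenvalue are $\lambda_2$ and $\lambda_N$. Two graphs are *cospectral* if their Laplacian eigenvalues agree, including multiplicities. Since $b_eb_e^T\preceq L$, the pseudoinverse $L^+$ satisfies
$$b_e^TL^+b_e\le1. \tag{1}$$

We write $\rho$ for the spectral radius and $\operatorname{Ad}[V]$ for the map $X\mapsto VXV^T$. A linear map $\mathcal P$ on symmetric matrices is *positive* if it preserves positive semidefiniteness. For such maps $\rho(\mathcal P)=\lim_k\|\mathcal P^k(I)\|^{1/k}$. Thus adding a positive map cannot decrease $\rho(\mathcal P)$, and $\rho(\mathcal P)<1$ if and only if $\mathcal P(X)\prec X$ for some $X\succ0$.

### B. Decomposable Systems with Packet Loss

We study the system of [1],
$$\hat G:\qquad x(k+1)=A_\sigma x(k)+B_\sigma w(k),\qquad z(k)=C_\sigma x(k)+D_\sigma w(k).$$
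Here $A_\sigma=I\otimes A^d+L_\sigma\otimes A^c$, and $B_\sigma,C_\sigma,D_\sigma$ are formed in the same way. The random Laplacian acts by $(L_\sigma y)_i=\sum_{j\sim i}\alpha_{ij}(k)(y_i-y_j)$. We call $A^c$ the *coupling matrix*. Its rank is at most one if the agents have a single input or exchange scalar messages.

**Assumption 1.** The pairs $(\alpha_{ij}(k),\alpha_{ji}(k))$ are independent over edges and time. Both entries are Bernoulli variables with mean $p\in(0,1)$, and their correlation coefficient is $c\in[0,1]$.

This assumption holds throughout, and we put $v=p(1-p)$. The case $c=1$ is *symmetric loss*. For $c=0$, opposite directions are independent.

All general results hold in two settings. For the *full system*, $\Lambda$ is the set of all distinct eigenvalues. For the *disagreement system*, used in consensus problems, the eigenvalue $0$ is omitted. In both cases, let $\Pi=\sum_{\lambda\in\Lambda}\Pi_\lambda$, replace $L_\sigma$ by $\Pi L_\sigma$, and restrict all signals to the range of $\Pi\otimes I$. This is legitimate because $L_\sigma\mathbf 1=0$. Sums over $\lambda$ run over $\Lambda$.

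The *mean system* $\bar G$ has state matrix $\bar A=\sum_\lambda\Pi_\lambda\otimes\bar A_\lambda$, where $\bar A_\lambda=A^d+p\lambda A^c$. The matrices $\bar B_\lambda,\bar C_\lambda,\bar D_\lambda$ are defined likewise.

We use two standard facts [12], [1, Theorems 1 and 2]. First, $\hat G$ is mean-square stable (MSS) if and only if the map $\mathcal T(X)=\mathbb E[A_\sigma XA_\sigma^T]$ has $\rho(\mathcal T)<1$. Second, $\hat G$ is MSS with $\|\hat G\|_{H_2}<\gamma$ if and only if some $P\succ0$ satisfies
$$\mathbb E[A_\sigma^TPA_\sigma+C_\sigma^TC_\sigma]\prec P,\qquad \operatorname{tr}\mathbb E[B_\sigma^TPB_\sigma+D_\sigma^TD_\sigma]<\gamma^2. \tag{2}$$
Here $\|\hat G\|_{H_2}^2$ is the expected output energy, summed over unit impulses in all inputs.

### C. The Loop Gain and the Decoupled Test

Split $\mathcal T=\operatorname{Ad}[\bar A]+\mathcal N$, where $\mathcal N=\mathbb E\operatorname{Ad}[A_\sigma-\bar A]$.

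**Definition 1 (Loop Gain).** If $\bar A$ is Schur, let $\mathcal R=\sum_{k\ge0}\operatorname{Ad}[\bar A^k]$. The *loop gain* is $\Gamma=\rho(\mathcal R\mathcal N)$, and the *stability margin* is $1/\Gamma$.

The following is a form of the mean-square small-gain theorem [5], [6].

**Lemma 1 (Small Gain).** *The system $\hat G$ is MSS if and only if $\bar A$ is Schur and $\Gamma<1$.*

*Proof.* If $\mathcal T(X)\prec X$ with $X\succ0$, then $\bar A$ is Schur. Applying $\mathcal R$ to $\mathcal N(X)\prec X-\bar AX\bar A^T$ gives $\mathcal R\mathcal N(X)\prec X$. Conversely, $X=\sum_{j\ge0}(\mathcal R\mathcal N)^j\mathcal R(I)$ satisfies $X=\mathcal T(X)+I$. ∎

*Remark.* If $p$ varies while $A^d$ and $pA^c$ are held fixed, then $\Gamma$ is proportional to the loss odds $\tau=(1-p)/p$. A ratio of margins is therefore a ratio of the critical loss odds for given mean dynamics.

The *decoupled test* asks for matrices $Q_\lambda\succ0$ with
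$$\bar A_\lambda^TQ_\lambda\bar A_\lambda-Q_\lambda+2v\lambda A^{cT}Q_\lambda A^c\prec0,\qquad\lambda\in\Lambda. \tag{3}$$
With all $Q_\lambda$ equal, this is the sufficient condition of [1, Theorem 6]. By the argument of Lemma 1, (3) is feasible if and only if $\bar A$ is Schur and
$$\Gamma_{\rm dec}:=\max_\lambda\ 2v\lambda\,\rho\Big(\sum_{k\ge0}\operatorname{Ad}[\bar A_\lambda^kA^c]\Big)<1.$$

## III. Weighted Expected Laplacian Matrices

Define
$$S_e=\tfrac{1+c}2\,b_eb_e^T+\tfrac{1-c}2\,a_ea_e^T,\qquad s_{e\lambda}=\operatorname{tr}(S_e\Pi_\lambda).$$
The number $s_{e\lambda}$ measures how strongly a loss on $e$ excites the mode $\lambda$. We have
$$s_{e\lambda}\ge0,\qquad\sum_\lambda s_{e\lambda}\le2,\qquad\sum_eS_e=(1-c)\operatorname{diag}(d_i)+cL. \tag{4}$$
The next lemma refines [1, Lemma 4]. For symmetric loss, a weighted expectation appears in [13].

**Lemma 2 (Weighted Expectations).** *We have*
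$$\mathbb E[L_\sigma^T\Pi_\lambda L_\sigma]=p^2\lambda^2\Pi_\lambda+v\sum_es_{e\lambda}b_eb_e^T, \tag{5}$$
$$\mathcal N=v\sum_e\Big(\tfrac{1+c}2\operatorname{Ad}[b_eb_e^T\otimes A^c]+\tfrac{1-c}2\operatorname{Ad}[\Pi a_eb_e^T\otimes A^c]\Big). \tag{6}$$

*Proof.* Put $\xi_e=(\alpha_{ij}+\alpha_{ji})/2-p$ and $\zeta_e=(\alpha_{ij}-\alpha_{ji})/2$. Before projection by $\Pi$,
$$L_\sigma-pL=\sum_e(\xi_eb_e+\zeta_ea_e)b_e^T.$$
The variables $\xi_e,\zeta_e$ are centred and mutually uncorrelated, with variances $v(1+c)/2$ and $v(1-c)/2$. Expanding gives both formulas. ∎

The last term of (5) is a weighted Laplacian. It is a multiple of $L$ exactly when its weights are constant.

**Definition 2 (Homogeneous Graph).** For a given $c$, the graph is *homogeneous* if $s_{e\lambda}=s_\lambda$ is independent of $e$ for every $\lambda$. Equivalently, for every $k$, the number $(L^k)_{ii}+(L^k)_{jj}-2c(L^k)_{ij}$ is the same for all edges $\{i,j\}$.

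Edge-transitive graphs are homogeneous for every $c$. So are 1-walk-regular graphs [15], which include all distance-regular graphs. For $c=0$, all walk-regular graphs [14] qualify, and in particular all vertex-transitive ones. On a homogeneous $d$-regular graph, (4) gives
$$s_\lambda=\frac{m_\lambda\big((1-c)d+c\lambda\big)}{|\mathcal E|}. \tag{7}$$

## IV. Scalable Analysis with Mode-Dependent Variables

### A. Decomposed LMIs for Arbitrary Coupling

For variables $Q_\lambda\succ0$, abbreviate
$$R_\lambda=A^{cT}Q_\lambda A^c+C^{cT}C^c,\qquad R'_\lambda=B^{cT}Q_\lambda B^c+D^{cT}D^c.$$
With two symmetric multipliers $Y$ and $Y'$, consider
$$\bar A_\lambda^TQ_\lambda\bar A_\lambda+\bar C_\lambda^T\bar C_\lambda-Q_\lambda+v\lambda Y\prec0\qquad(\lambda\in\Lambda), \tag{8a}$$
$$\sum_\lambda m_\lambda\operatorname{tr}\big(\bar B_\lambda^TQ_\lambda\bar B_\lambda+\bar D_\lambda^T\bar D_\lambda+v\lambda Y'\big)<\gamma^2. \tag{8b}$$
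The multipliers are constrained either by the shared bounds
$$Y\succeq2R_\lambda,\qquad Y'\succeq2R'_\lambda\qquad(\lambda\in\Lambda), \tag{9}$$
or, for given weights $\omega_\lambda\ge0$, by
$$Y=\sum_\lambda\omega_\lambda R_\lambda,\qquad Y'=\sum_\lambda\omega_\lambda R'_\lambda. \tag{10}$$
Pure stability tests result from setting all input and output matrices to zero.

**Theorem 3 (Decomposed Conditions).**

1. *If (8) is feasible with (9), or with (10) for $\omega_\lambda=\max_es_{e\lambda}$, then $\hat G$ is MSS and $\|\hat G\|_{H_2}<\gamma$.*
2. *If $\hat G$ is MSS and $\|\hat G\|_{H_2}<\gamma$, then (8) is feasible with (10) for $\omega_\lambda=\min_es_{e\lambda}$.*

*Proof.* For $Q=\sum_\lambda\Pi_\lambda\otimes Q_\lambda$, formula (5) gives
$$\mathbb E[A_\sigma^TQA_\sigma+C_\sigma^TC_\sigma]=\sum_\lambda\Pi_\lambda\otimes(\bar A_\lambda^TQ_\lambda\bar A_\lambda+\bar C_\lambda^T\bar C_\lambda)+v\sum_eb_eb_e^T\otimes\sum_\lambda s_{e\lambda}R_\lambda. \tag{11}$$
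The same identity holds with $(B,D,R')$ in place of $(A,C,R)$.

Under either hypothesis of part 1, (4) shows that $\sum_\lambda s_{e\lambda}R_\lambda\preceq Y$ for every edge. The last term of (11) is then at most $vL\otimes Y=\sum_\lambda\Pi_\lambda\otimes v\lambda Y$. The same holds for $Y'$, so $P=Q$ satisfies (2).

For part 2, take $P$ from (2), and choose $\varepsilon>0$ such that the first inequality there has slack at least $\varepsilon I$. Starting from $Q_\lambda=0$, iterate simultaneously
$$Q_\lambda\leftarrow\bar A_\lambda^TQ_\lambda\bar A_\lambda+\bar C_\lambda^T\bar C_\lambda+v\lambda\sum_{\mu\in\Lambda}\omega_\mu R_\mu+\varepsilon I.$$
The iterates increase. Since $\omega_\mu\le s_{e\mu}$, the new $Q$ is at most the left side of (11) plus $\varepsilon I$. By induction $Q\preceq P$, so the iterates converge. The limit is positive definite and satisfies (8a). The left side of (8b) is at most $\operatorname{tr}\mathbb E[B_\sigma^TPB_\sigma+D_\sigma^TD_\sigma]<\gamma^2$. ∎

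*Remark.* Conditions (8) and (9) use only the spectrum. Choosing all $Q_\lambda$ equal recovers [1, Theorem 7], while $\omega=0$ gives the necessary condition of [1, Theorem 10]. The proof also allows edge-dependent correlations in $[-1,1]$.

Call weights $\omega$ *lossless* if, for all agent matrices and all $\gamma>0$, the LMIs (8) and (10) are feasible exactly when $\hat G$ is MSS with $\|\hat G\|_{H_2}<\gamma$.

**Theorem 4 (Lossless Decomposition).** *Fix $p$ and $c$. Lossless weights exist if and only if $\mathcal G$ is homogeneous. In that case $\omega_\lambda=s_\lambda$ is lossless.*

*Proof.* See Appendix A. ∎

### B. Coupling of Rank One

**Theorem 5 (Spectral Bounds).** *Let $A^c=fg^T$ for vectors $f,g$, let $\bar A$ be Schur, and put $\phi_\lambda=\sum_{k\ge0}(g^T\bar A_\lambda^kf)^2$. Then*
$$\frac{(1+c)v}{2|\mathcal E|}\sum_\lambda m_\lambda\lambda^2\phi_\lambda\ \le\ \Gamma\ \le\ 2v\max_\lambda\lambda\phi_\lambda=\Gamma_{\rm dec}. \tag{12}$$
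*If $c=1$, then also $\Gamma\le v\max_\lambda\lambda^2\phi_\lambda$. If $\mathcal G$ is homogeneous, then $\Gamma=v\sum_\lambda s_\lambda\lambda\phi_\lambda$.*

*Proof.* The map $\sum_k\operatorname{Ad}[\bar A_\lambda^kA^c]$ has rank at most one and spectral radius $\phi_\lambda$. This gives the formula for $\Gamma_{\rm dec}$.

By (6), $\mathcal N=\mathcal I\mathcal O$, where
$$\mathcal O(X)_e=(b_e\otimes g)^TX(b_e\otimes g),\qquad\mathcal I(y)=v\sum_ey_e\,\Pi S_e\Pi\otimes ff^T.$$
Hence $\Gamma$ is the spectral radius of the nonnegative matrix $K=\mathcal O\mathcal R\mathcal I$. With $H_k=\sum_\lambda(g^T\bar A_\lambda^kf)\Pi_\lambda$, its entries are
$$K_{ee'}=v\sum_kb_e^TH_kS_{e'}H_kb_e. \tag{13}$$
The sum of column $e'$ equals
$$v\sum_k\operatorname{tr}(S_{e'}H_kLH_k)=v\sum_\lambda s_{e'\lambda}\lambda\phi_\lambda.$$
The spectral radius lies between the smallest and the largest column sum. This proves the formula for homogeneous graphs and, by (4), the upper bound in (12). For $c=1$, inequality (1) reads $\sum_{\lambda>0}s_{e'\lambda}/\lambda\le1$, which gives the second upper bound.

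Finally, $K$ dominates entrywise the symmetric matrix with entries $\frac{1+c}2v\sum_k(b_e^TH_kb_{e'})^2$. The Rayleigh quotient of that matrix at $\mathbf 1$ is the lower bound in (12). ∎

*Remark.* If all links fail simultaneously, the loop gain of mode $\lambda$ is $v\lambda^2\phi_\lambda$. For rank-one coupling, stability in that idealized model therefore implies stability under independent symmetric loss.

### C. Coupling of Rank Two

With two channels, a lightly damped mode can be almost insensitive to the noise it generates itself, yet sensitive to the noise generated by another mode. The decoupled test misses this interaction. Below, the *support* of an eigenspace is the set of vertices on which at least one of its vectors is nonzero.

**Lemma 6 (Two Resonances).** *Let $0<\lambda<\mu$ be eigenvalues of $L$. There are second-order agents, indexed by $r\in(0,1)$ and depending otherwise only on $p,\lambda,\mu$ and the spectrum, such that $\bar A$ is Schur and*
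$$\lim_{r\to1}\frac{1-r^2}{\tau}\,\Gamma_{\rm dec}=0,\qquad\lim_{r\to1}\frac{1-r^2}{\tau}\,\Gamma=\ell<\infty.$$
*The expressions under the limits do not depend on $p$. Moreover:*

1. *$\ell>0$ if $\Pi_\lambda b_e\ne0$ and $\Pi_\mu b_e\ne0$ for some edge $e$;*
2. *$\ell=0$ if no edge meets the supports of both eigenspaces.*

*Proof.* See Appendix B. ∎

**Theorem 7 (Validity of the Decoupled Test).** *If $\operatorname{rank}A^c\le1$ or $\mathcal G$ is complete, then (3) implies that $\hat G$ is MSS. If $\mathcal G$ is not complete, then for every $p$ sufficiently close to one there is a second-order agent for which (3) is feasible and $\hat G$ is not MSS.*

*Proof.* The rank-one case follows from Theorem 5 and Lemma 1.

A complete graph has the single positive eigenvalue $N$. If $0\in\Lambda$, rescale $Q_0$ so that $Q_0\preceq Q_N$. Theorem 3 then applies with $Y=2A^{cT}Q_NA^c$.

Now let $\mathcal G$ be non-complete, and suppose that each $b_e$ lies in a single eigenspace. Adjacent edges have $b_e^Tb_{e'}\ne0$, so by connectivity all $b_e$ lie in the same eigenspace. They span $\mathbf 1^\perp$. Hence $L$ is a multiple of $I-\mathbf 1\mathbf 1^T/N$, and the graph is complete, a contradiction.

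Case 1 of Lemma 6 therefore applies to some pair of positive eigenvalues. Choose $1-r^2=\tau\ell/2$. As $p\to1$, we obtain $\Gamma_{\rm dec}\to0$ and $\Gamma\to2$. ∎

## V. Cospectral Networks

The following construction adapts the familiar relation between the spectra of paths and even cycles.

A *closed ladder* of length $k\ge2$ has vertices $(j,\pm)$ for $1\le j\le k$. Its edges are the rails $(j,\pm)\sim(j+1,\pm)$ and the rungs $(j,+)\sim(j,-)$. An *open ladder* lacks the first and the last rung.

For $n\ge3$, arrange four ladders of lengths $n,2,2,2$ in a ring. Join both last vertices of each ladder to both first vertices of the next. In $\mathcal G_n$ only the first ladder is closed, and in $\mathcal G_n'$ only the third. Both graphs are connected and have maximum degree four, $2n+12$ vertices and $3n+20$ edges. They differ by moving two edges.

**Lemma 8 (Ladder Spectra).** *The graphs $\mathcal G_n$ and $\mathcal G_n'$ are cospectral. Their largest eigenvalue is $6$ and is simple. Its eigenvector vanishes outside the closed ladder, where it has constant modulus and opposite signs on adjacent vertices. For $n=3$, the eigenvalue $3$ is simple, with eigenvector supported on the first ladder in both graphs.*

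*Proof.* See Appendix C. ∎

**Theorem 9 (What the Spectrum Determines).**

1. *Let $\mathcal G$ and $\mathcal G'$ be cospectral, let $\operatorname{rank}A^c\le1$, and let $\bar A$ be Schur. Then*
$$\Gamma(\mathcal G')\le\frac{4|\mathcal E|}{(1+c)\lambda_2}\,\Gamma(\mathcal G).$$
*If $c=1$, then also $\Gamma(\mathcal G')\le|\mathcal E|\,\Gamma(\mathcal G)$.*

2. *Consider the disagreement system of first-order consensus, $A^d=1$ and $A^c=-\kappa$. For each $n\ge3$ and all $p\kappa<1/3$ sufficiently close to $1/3$,*
$$\Gamma(\mathcal G_n')>\frac{|\mathcal E|-20}{8}\,\Gamma(\mathcal G_n).$$

3. *For every $\varepsilon>0$ and every $p$ sufficiently close to one, there is a second-order agent with $\bar A$ Schur such that, on the two 18-vertex graphs,*
$$\Gamma(\mathcal G_3')<\varepsilon\qquad\text{and}\qquad\Gamma(\mathcal G_3)>1/\varepsilon.$$

*Proof.* Cospectral graphs have the same $\phi_\lambda$ and the same $|\mathcal E|=\operatorname{tr}L/2$. Part 1 follows by comparing the upper bounds of Theorem 5 on $\mathcal G'$ with the lower bound on $\mathcal G$.

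For part 2, expand (13) in eigenprojections. The pair $(\lambda,\mu)$ has the coefficient
$$\frac{v\kappa^2}{1-(1-p\kappa\lambda)(1-p\kappa\mu)}.$$
As $p\kappa\uparrow1/3$, this stays bounded unless $\lambda=\mu=6$. After division by that one diverging coefficient, $K$ converges to the rank-one matrix with entries $(b_e^Tu)^2\,u^TS_{e'}u$. Here $u$ is the unit eigenvector for $6$.

Let the closed ladder have length $k$, so that $u$ has modulus $1/\sqrt{2k}$ on it. It has $3k-2$ internal edges and eight edges leaving it. The limit matrix therefore has spectral radius
$$\iota_k=\sum_e(b_e^Tu)^2\,u^TS_eu=\frac{2(1+c)(3k-2)+2}{k^2}.$$
Now $\iota_2=2(1+c)+\frac12$ and $\iota_n<6(1+c)/n$. The ratio of the loop gains thus tends to
$$\frac{\iota_2}{\iota_n}>\frac{3n}8=\frac{|\mathcal E|-20}8.$$

For part 3, apply Lemma 6 with $\lambda=3$ and $\mu=6$. It gives the same agents for both graphs. In $\mathcal G_3'$, the two eigenvectors are supported on the first and third ladders. No edge meets both, so $\ell(\mathcal G_3')=0$.

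In $\mathcal G_3$, both eigenvectors are supported on the first ladder and change sign across its rungs (Appendix C). A rung on which the eigenvector for $3$ is nonzero shows that $\ell(\mathcal G_3)>0$. Choose $1-r^2=\tau\varepsilon\,\ell(\mathcal G_3)/2$ and let $p\to1$. Then $\Gamma(\mathcal G_3)\to2/\varepsilon$ and $\Gamma(\mathcal G_3')\to0$. ∎

By part 3, any sufficient test that sees only the agent, the loss model and the spectrum must reject some networks with arbitrarily large margin. Any necessary test of this kind must accept some networks with arbitrarily small margin.

## VI. Examples

### A. First-Order Consensus

The benchmark of [1] is the disagreement system with $A^d=B^d=C^d=1$, $A^c=-\kappa<0$, and all other matrices zero. Assume $p\kappa\lambda_N<2$ and put $\pi_\lambda=p\kappa\lambda(2-p\kappa\lambda)$. Then $\|\bar G\|_{H_2}^2=\sum_\lambda m_\lambda/\pi_\lambda$.

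On a walk-regular graph with $c=0$, (7) gives $s_\lambda=2m_\lambda/N$. Solving (8) and (10) with equality shows that, whenever $\Gamma<1$,
$$\|\hat G\|_{H_2}^2=\frac{\|\bar G\|_{H_2}^2}{1-\Gamma},\qquad\Gamma=\frac{2(1-p)\kappa}{N}\sum_{\lambda>0}\frac{m_\lambda}{2-p\kappa\lambda}.$$
On rings with $p=0.5$ and $\kappa=0.1$, we have $\Gamma<1/18$. The true norm then exceeds that of the mean system by less than 3% for every $N$.

For an arbitrary graph with $\kappa\lambda_N<2$ and any $c\in[0,1]$, we claim that
$$\|\bar G\|_{H_2}^2\le\|\hat G\|_{H_2}^2\le\theta\,\|\bar G\|_{H_2}^2,\qquad\theta=\frac{2-p\kappa\lambda_N}{2-\kappa\lambda_N}.$$
The lower bound is [1, Theorem 10]. For the upper bound, put $X=\theta\sum_\lambda\Pi_\lambda/\pi_\lambda$. By (1), $b_e^TXb_e\le1/(p\kappa(2-\kappa\lambda_N))$. By (4), $\sum_eS_e\preceq\lambda_NI$. Hence $\mathcal N(X)\preceq(\theta-1)I$ and $X-\mathcal T(X)\succeq I$. It follows that $\|\hat G\|_{H_2}^2=\operatorname{tr}\sum_k\mathcal T^k(I)\le\operatorname{tr}X$.

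The triangle-shaped graphs of [1] are subgraphs of the triangular lattice, so $\lambda_N\le9$. With the same $p$ and $\kappa$, the two bounds on the norm differ by a factor below $1.19$ at every size. The gap reported in [1] reaches one and a half orders of magnitude.

### B. An Unstable Network That Passes the Decoupled Test

Take the star with four vertices. It is homogeneous, with eigenvalues $0,1,1,4$ and weights $s_1=2/3$, $s_4=(5+3c)/6$. Let $p=0.99$ and $r=0.999$, so that $\tau=1/99$. Define
$$P_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad P_4=\begin{bmatrix}-1&-1\\2&2\end{bmatrix},\qquad F=-P_1-P_4,$$
and set $A^d=r(P_1-F/3)$ and $A^c=rF/(3p)$. Then $A^d$ is Schur, $\bar A_1=rP_1$ and $\bar A_4=-rP_4$.

For $Q_1=\operatorname{diag}(1,2\tau)$, we have $F^TQ_1F\preceq\operatorname{diag}(16\tau,1+16\tau)$. Since $16\tau^2<1-r^2$ and $16\tau<1$,
$$r^2P_1^TQ_1P_1-Q_1+\tau F^TQ_1F\prec0.$$
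The invertible matrix $T=I+F$ commutes with $F$ and satisfies $TP_4=P_1T$. As $2\lambda r^2/9<1$, the matrices $Q_1$ and $Q_4=T^TQ_1T$ satisfy (3).

Suppose the network were MSS, and let $Q_1,Q_4$ now be the matrices from part 2 of Theorem 3. Put $x_1=(1,0)^T$, $x_4=(-1,2)^T$ and $q_\lambda=x_\lambda^TQ_\lambda x_\lambda$. We have $P_\lambda x_\lambda=x_\lambda$, $P_4Fx_1=-2x_4$ and $P_1Fx_4=2x_1$. Since $Q_\lambda\succeq r^2P_\lambda^TQ_\lambda P_\lambda$, inequality (8a) gives
$$(1-r^2)q_1>\tfrac49\tau r^4s_4q_4,\qquad(1-r^2)q_4>\tfrac{16}9\tau r^4s_1q_1.$$
Thus $1-r^2>\frac89\tau r^4\sqrt{s_1s_4}>0.006$, which contradicts $1-r^2<0.002$.

## VII. Conclusions and Future Work

Under independent packet loss, stability depends on where the Laplacian eigenvectors are located as well as on the eigenvalues. For rank-one coupling this influence is bounded, and the modes may be tested separately. From rank two onwards it is unbounded, and separate tests are unsafe on non-complete graphs. On homogeneous graphs, two multipliers give an exact decomposition for all agents.

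Two questions remain. The rank-one bound in Theorem 9 has been shown to be of optimal order only for symmetric loss. Also, the converse in Theorem 4 uses the $H_2$-norm, so it leaves open whether further graphs admit weights that are lossless for stability alone.

## Appendix A: Proof of Theorem 4

On a homogeneous graph, the two choices of weights in Theorem 3 coincide, so they are lossless. Conversely, let $\omega$ be lossless. For $k,l\ge0$, define vectors indexed by edges,
$$s^k_e=\operatorname{tr}(S_eL^k),\qquad\beta^l_e=b_e^TL^lb_e.$$

*Step 1: An identity from feedforward agents.* Let $k\ge1$, $l\ge0$ and $n=k+l+1$. For real parameters $t_1,\dots,t_n$, consider the network with stacked states $y_0,\dots,y_n$ and updates
$$y_0^+=w,\qquad y_j^+=(t_jI+L_\sigma)y_{j-1},\qquad z=y_n.$$
It is MSS, and its squared $H_2$-norm is $\operatorname{tr}X_0$, where
$$X_n=I,\qquad X_{j-1}=\mathbb E\big[(t_jI+L_\sigma)^TX_j(t_jI+L_\sigma)\big].$$

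For this agent, (8a) and (10) require $(Q_\lambda)$ to strictly dominate its image under a monotone affine map with nilpotent linear part. The infimum of the feasible $\gamma^2$ is therefore given by the fixed point of that map. The fixed point is diagonal, with entries
$$q_{n,\lambda}=1,\qquad q_{j-1,\lambda}=(t_j+p\lambda)^2q_{j,\lambda}+v\lambda\sum_\mu\omega_\mu q_{j,\mu}.$$
Losslessness gives $\operatorname{tr}X_0=\sum_\lambda m_\lambda q_{0,\lambda}$ as an identity of polynomials in $t_1,\dots,t_n$.

Compare the coefficients of the monomial $\prod_{j\ne l+1}t_j$. On the left it is $(2p)^{k+l}\operatorname{tr}\big(L^l\,\mathbb E[L_\sigma^TL^kL_\sigma]\big)$. On the right it is
$$(2p)^{k+l}\Big(p^2\operatorname{tr}L^{k+l+2}+v\operatorname{tr}(L^{l+1})\sum_\lambda\omega_\lambda\lambda^k\Big).$$
By (5), and because $\operatorname{tr}L^{l+1}=\langle\mathbf 1,\beta^l\rangle$, this yields
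$$\langle s^k,\beta^l\rangle=\langle\mathbf 1,\beta^l\rangle\sum_\lambda\omega_\lambda\lambda^k.$$
Since $\beta^0=2\cdot\mathbf 1$, the case $l=0$ identifies the last sum as the mean of $s^k$. Let a tilde on an edge vector denote subtraction of its mean. We obtain
$$\langle\tilde s^k,\tilde\beta^l\rangle=0\qquad(k,l\ge0), \tag{14}$$
where the case $k=0$ holds because $s^0$ is constant.

*Step 2: Degrees.* For $e=\{i,j\}$, we have $s^1_e=d_i+d_j+2c$ and $\beta^1_e=d_i+d_j+2$. By (14), $d_i+d_j$ is constant over the edges. Connectivity then allows at most two distinct degrees.

Consequently, the span $\mathcal C$ of $\mathbf 1$ and the degree vector consists of all functions of the degree, and it is invariant under $L$. Let a tilde on a vertex vector denote orthogonal projection onto $\mathcal C^\perp$.

Let $M$ be the matrix with columns $a_e$. It maps constant edge vectors into $\mathcal C$, and $M^T$ maps $\mathcal C$ to constant edge vectors. Hence $L$, $M$ and $M^T$ commute with the tilde operations.

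*Step 3: Homogeneity.* Let $h_k$ be the vector of diagonal entries of $L^k$. Direct calculation gives
$$s^k=c\beta^k+(1-c)M^Th_k,\qquad M\beta^l=2h_{l+1}-Lh_l.$$
Thus (14) becomes
$$c\,\langle\tilde\beta^k,\tilde\beta^l\rangle+(1-c)\,\langle\tilde h_k,\,2\tilde h_{l+1}-L\tilde h_l\rangle=0.$$
If $c<1$, subtract the same equation with $k$ and $l$ exchanged. This gives $\langle\tilde h_k,\tilde h_{l+1}\rangle=\langle\tilde h_{k+1},\tilde h_l\rangle$. Applying it repeatedly, and using $h_0=\mathbf 1$, we find
$$\|\tilde h_k\|^2=\langle\tilde h_0,\tilde h_{2k}\rangle=0.$$
So $\tilde s^k=c\tilde\beta^k$, which also holds trivially for $c=1$. By (14), $\|\tilde s^k\|^2=c\langle\tilde s^k,\tilde\beta^k\rangle=0$. Every $s^k$ is constant, and the graph is homogeneous. ∎

## Appendix B: Proof of Lemma 6

*Step 1: The agent.* Put $t(\nu)=(2\nu-\lambda-\mu)/(\mu-\lambda)$, so that $t(\lambda)=-1$ and $t(\mu)=1$. Choose $\vartheta\in(0,\pi/2)$ such that $\eta=\cos^2\vartheta$ satisfies $\eta(1+t(\nu)^2)<2$ for all eigenvalues $\nu$, including $0$. Define
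$$F=\cos\vartheta\begin{bmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{bmatrix},\qquad W(t)=tF+\sin\vartheta\begin{bmatrix}1&0\\0&-1\end{bmatrix},$$
$$A^d=rW(t(0)),\qquad A^c=\frac{2r}{p(\mu-\lambda)}F.$$
Then $\bar A_\nu=rW(t(\nu))$. The characteristic polynomial of $W(t)$ is
$$\chi_t(z)=z^2-2\eta tz+\eta(1+t^2)-1,\qquad\chi_t(\pm1)=\eta(1\mp t)^2.$$
By the Jury criterion, $W(t(\nu))$ is Schur for $\nu\ne\lambda,\mu$. The eigenvalues of $W(\pm1)$ are $\pm1$ and $\pm(2\eta-1)$, with $|2\eta-1|<1$. Hence $\bar A$ is Schur.

Let $P_\pm=x_\pm y_\pm^T$ be the spectral projection of $W(\pm1)$ for the simple eigenvalue $\pm1$. The derivative of this eigenvalue with respect to $t$ is $y_\pm^TFx_\pm$. It vanishes, because $\partial_t\chi_t(z)=2\eta(t-z)$. Thus
$$P_+FP_+=P_-FP_-=0. \tag{15}$$

If $y_+^TFx_-=0$, then both $y_+$ and $y_-$ are orthogonal to $Fx_-\ne0$, so they are parallel. They would then be real left eigenvectors of $W(1)-W(-1)=2F$, which has none. The same argument applies to $y_-^TFx_+$. Therefore
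$$\operatorname{tr}(P_+FP_-F)\ne0. \tag{16}$$

*Step 2: The limits.* The matrix $\bar A/r$ does not depend on $r$. Its $k$th power is $\Pi_\mu\otimes P_++(-1)^k\Pi_\lambda\otimes P_-$, up to a geometrically decaying term. Since $(1-r^2)\sum_k(-r^2)^k\to0$,
$$(1-r^2)\mathcal R\ \to\ \mathcal R_0:=\operatorname{Ad}[\Pi_\mu\otimes P_+]+\operatorname{Ad}[\Pi_\lambda\otimes P_-].$$
Also $\mathcal N=\tau r^2\mathcal N_0$, where $\mathcal N_0$ is (6) with $v$ replaced by $1$ and $A^c$ by $2F/(\mu-\lambda)$. Continuity of the spectral radius gives the second limit, with $\ell=\rho(\mathcal R_0\mathcal N_0)$.

After the same scaling, each map in the definition of $\Gamma_{\rm dec}$ tends to zero or to a multiple of $\operatorname{Ad}[P_\pm F]$. These limits are nilpotent by (15), which gives the first limit. None of the scaled maps depends on $p$.

*Step 3: The two cases.* In case 1, put
$$V=(\Pi_\mu b_eb_e^T\Pi_\lambda b_eb_e^T)\otimes(P_+FP_-F).$$
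By (16),
$$\operatorname{tr}V=\|\Pi_\mu b_e\|^2\,\|\Pi_\lambda b_e\|^2\operatorname{tr}(P_+FP_-F)\ne0,$$
so $\rho(V)>0$. Expanding $(\mathcal R_0\mathcal N_0)^2$ gives a sum of positive maps, one of which is a positive multiple of $\operatorname{Ad}[V]$. Hence $\ell>0$.

In case 2, expand $\mathcal R_0\mathcal N_0\mathcal R_0$. Terms with the same mode on both sides vanish by (15). Every other term contains a factor $\Pi_\mu ub_e^T\Pi_\lambda$ or $\Pi_\lambda ub_e^T\Pi_\mu$ with $u\in\{a_e,b_e\}$. This factor vanishes because $e$ misses one of the two supports. Thus $(\mathcal R_0\mathcal N_0)^2=0$ and $\ell=0$. ∎

## Appendix C: Proof of Lemma 8

Exchanging $(j,+)$ and $(j,-)$ in all ladders is an automorphism. Hence $L$ splits into an even and an odd part.

On even vectors, $L$ acts as the Laplacian of a cycle with $n+6$ vertices, with weight one inside the ladders and weight two between them. This matrix is the same for both graphs. It is irreducible, its absolute row sums are at most six, and some equal four because $n\ge3$. All its eigenvalues are therefore below six.

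On odd vectors, the connections between ladders cancel off the diagonal and add two to the diagonal at each ladder end. Each rung also adds two. Let $L_k$ be the Laplacian of the path with $k$ vertices, whose eigenvalues are $2-2\cos(\pi j/k)$ for $0\le j<k$. Let $J=\operatorname{diag}((-1)^j)$. A ladder of length $k$ contributes the following block.

| Ladder | Block | Eigenvalues |
|---|---|---|
| open | $2I+L_k$ | $4-2\cos(\pi j/k)$, $\ 0\le j\le k-1$ |
| closed | $J(6I-L_k)J$ | $4-2\cos(\pi j/k)$, $\ 1\le j\le k$ |

Closing a ladder thus replaces one eigenvalue $2$ by $6$, whatever its length. The new eigenvector is $J\mathbf 1$. This proves cospectrality and the statements about the eigenvalue $6$.

For $n=3$, the odd part has the eigenvalue $3$ exactly once, on the first ladder. It remains to exclude it from the even part. Number the nine-cycle by $0,\pm1,\dots,\pm4$, with $0$ at the middle of the first ladder. The eigenvalue equations at the nonzero vertices read
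$$y_0+2y_{\pm2}=0,\quad2y_{\pm1}+y_{\pm3}=0,\quad y_{\pm2}+2y_{\pm4}=0,\quad2y_{\pm3}+y_{\mp4}=0.$$
They determine all entries from $y_0$ and give $y_{\pm1}=y_0/16$. The equation at vertex $0$ is $y_0+y_1+y_{-1}=0$, which forces $y=0$. ∎

## References

[1] C. Hespe, H. Saadabadi, A. Datar, H. Werner, and Y. Tang, "A decomposition approach to multi-agent systems with Bernoulli packet loss," arXiv preprint, Sep. 2022.

[2] J. A. Fax and R. M. Murray, "Information flow and cooperative control of vehicle formations," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[3] P. Massioni and M. Verhaegen, "Distributed control for identical dynamically coupled systems: A decomposition approach," *IEEE Trans. Autom. Control*, vol. 54, no. 1, 2009.

[4] L. Xu, Y. Mo, and L. Xie, "Distributed consensus over Markovian packet loss channels," *IEEE Trans. Autom. Control*, vol. 65, no. 1, 2020.

[5] J. Lu and R. E. Skelton, "Mean-square small gain theorem for stochastic control: Discrete-time case," *IEEE Trans. Autom. Control*, vol. 47, no. 3, 2002.

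[6] B. Bamieh and M. Filo, "An input–output approach to structured stochastic uncertainty," *IEEE Trans. Autom. Control*, vol. 65, no. 12, 2020.

[7] S. Patterson and B. Bamieh, "Distributed consensus with link failures as a structured stochastic uncertainty problem," in *Allerton Conference*, 2008.

[8] S. Patterson, B. Bamieh, and A. El Abbadi, "Convergence rates of distributed average consensus with stochastic link failures," *IEEE Trans. Autom. Control*, vol. 55, no. 4, 2010.

[9] F. Fagnani and S. Zampieri, "Average consensus with packet drop communication," *SIAM J. Control Optim.*, vol. 48, no. 1, 2009.

[10] J. Wang and N. Elia, "Distributed averaging under constraints on information exchange: Emergence of Lévy flights," *IEEE Trans. Autom. Control*, vol. 57, no. 10, 2012.

[11] Z. Li and J. Chen, "Robust consensus for multi-agent systems communicating over stochastic uncertain networks," arXiv:1703.09877, 2017.

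[12] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[13] J. Wu and Y. Shi, "Average consensus in multi-agent systems with time-varying delays and packet losses," in *American Control Conference*, 2012.

[14] C. D. Godsil and B. D. McKay, "Feasibility conditions for the existence of walk-regular graphs," *Linear Algebra Appl.*, vol. 30, 1980.

[15] C. Dalfó, M. A. Fiol, and E. Garriga, "On $k$-walk-regular graphs," *Electron. J. Combin.*, vol. 16, 2009.
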